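# When Is Robust Training Already Unlearning?

Claude

*Autonomous unpublished manuscript*

## Abstract

If the retain data can be interpolated, robust training minimizes the retain loss before the forget set is even named. When that loss has many minimizers, however, the forget set can still decide which one is reached, and fine-tuning does not undo this choice. We ask whether training can deny it the choice. For convex losses the answer is yes. We compute the minimum-norm interpolant of the unknown retain set, despite arbitrary forget samples, in time polynomial in the problem parameters and in the *logarithm* of the precision. This works for every forget fraction below the breakdown point, and gives certified unlearning with no update at all. For non-convex losses satisfying the Polyak-Łojasiewicz inequality, the same independence is possible in principle but takes exponentially many gradient queries. In that case we determine, up to the condition number, the influence that every efficient trainer must leave.

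## 1. Introduction

Machine unlearning aims to produce the model that training would have returned had some samples been absent. The cheapest way to do so is to train a model that never depended on them. Allouah et al. (2024) took a step in this direction with TrimGrad, which is gradient descent along the coordinate-wise trimmed mean of the sample gradients. Under the Polyak-Łojasiewicz (PL) inequality and interpolation, TrimGrad minimizes the retain loss whatever the forget data are. By their loss-based criterion, no unlearning step is then needed.

A PL loss may have a continuum of minimizers, so a small retain loss does not imply forgetting. Block et al. (2025) made this point for overparameterized models. They take the simplest interpolant of the retain set as the target of unlearning, and pursue it once the forget set is known. Certified unlearning after robust training has been obtained for losses with a unique minimizer (Allouah et al., 2025), and the near-optimal rates of Regehr et al. (2026) assume strong convexity. Differential privacy needs no update, but on worst-case data its deletion capacity decays with the dimension (Huang and Canonne, 2023).

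Robust optimization does not fill this gap. Byzantine-robust descent, resilient consensus and quantile methods converge to *some* solution of the clean problem, or assume that there is only one (Gupta and Vaidya, 2020; Allouah et al., 2023b; Zhu et al., 2022; Haddock et al., 2022). Robust aggregation can even harm stability (Boudou et al., 2026). We therefore ask: *can robust training keep the forget set from choosing the minimizer?*

**Contributions.** Our main result is a polynomial-time trainer for convex losses that finds the target of Block et al. without being told the forget set. Its core is a procedure, CrossExam, that amplifies a small bias caused by forget samples until one of them is exposed. We then show that convexity cannot be replaced by the PL inequality.

The table gives the worst-case distance by which the forget set moves the trained model. Here $\rho<1$ is the size of the forget set relative to the breakdown point, and $D$ bounds the initial distance to the minimizers. The third row is for small $\rho$ and a large fixed condition number.

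| Trainer | Losses | Influence |
|---|---|---|
| TrimGrad, then fine-tuning | convex quadratic | $\Omega(\sqrt\rho\,D)$ (Proposition 1) |
| Ours, in polynomial time | convex, PL | exponentially small (Theorem 1) |
| Best with $e^{o(d)}$ queries | PL | $\Theta(\rho D)$ (Theorem 2) |
| Best with unlimited queries | PL | $0$ (Lemma 1) |

## 2. Problem Statement

We identify a sample $j$ with its loss $\ell_j\colon\mathbb R^d\to\mathbb R$, a differentiable function, where $d\ge2$. Fix $1\le f<n$ and put $m=n-f$. A training set is a multiset $\mathcal S=\mathcal S_r\cup\mathcal S_f$, made of a *retain set* of size $m$ and a *forget set* of size at most $f$. The forget losses are arbitrary. The retain loss is $\mathcal L=\frac1m\sum_{j\in\mathcal S_r}\ell_j$, with infimum $\mathcal L_\star$.

**Assumption 1.** *The gradient $\nabla\mathcal L$ is $L$-Lipschitz, $\mathcal L(0)-\mathcal L_\star\le\mathcal L_0$, and for all $\theta$,*
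$$2\mu(\mathcal L(\theta)-\mathcal L_\star)\le\|\nabla\mathcal L(\theta)\|^2,\qquad \frac1m\sum_{j\in\mathcal S_r}\|\nabla\ell_j(\theta)\|^2\le P\|\nabla\mathcal L(\theta)\|^2,$$
*where $0<\mu\le L$ and $P\ge1$.*

These are the assumptions of Allouah et al. (2024) in the interpolation regime, $\zeta_\star=0$ in their notation. For $\zeta_\star>0$, training alone cannot even make the excess retain loss vanish (Allouah et al., 2023b). The second inequality is called *strong growth*. Given the first, it holds with $P=L_{\max}/\mu$ when the retained losses are $L_{\max}$-smooth and share a minimizer (Vaswani et al., 2019). We write
$$M=\arg\min\mathcal L,\qquad \kappa=L/\mu,\qquad D=\sqrt{2\mathcal L_0/\mu},\qquad \rho=Pf/m .$$

A *trainer* $\mathcal A$ is a randomized algorithm that knows $n,f,\mu,L,P,\mathcal L_0$ and receives $\mathcal S$ in random order. A *query* returns the value and gradient of one sample at one point. Time is counted in queries and real arithmetic operations.

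**Definition 1.** *A trainer is $\varepsilon$-accurate if $\mathbb E\,\mathcal L(\mathcal A(\mathcal S))-\mathcal L_\star\le\varepsilon$ for every admissible pair $(\mathcal S_r,\mathcal S_f)$. Its* influence *and its* leakage *are the suprema, over these pairs, of the 1-Wasserstein and total variation distances between the laws of $\mathcal A(\mathcal S)$ and $\mathcal A(\mathcal S_r)$.*

Accuracy is $(\varepsilon,0)$-approximate retraining in the sense of Allouah et al. (2024), taken in expectation. Small leakage certifies that leaving the model untouched is a valid way to unlearn.

**The breakdown point.** The condition $\rho<1$, that is $f<n/(P+1)$, is necessary even for accuracy (cf. Allouah et al., 2023b). If $\rho\ge1$, let $k=\min\{f,m\}$. Take $k$ copies of each of the two losses $\frac{m\mu}{2k}\|\theta\pm De_1\|^2$, and $m-k$ zero losses. Either group of $k$ may be the forget set, and the two retain minimizers are $2D$ apart.

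**TrimGrad remembers.** Below the breakdown point, trimming still lets the forget set write into the model.

**Proposition 1.** *Let $P\ge2$, $\rho<1$, and let $d$ be even. There is an admissible retain set of convex quadratics such that, for every $\sigma\in\{\pm1\}^{d/2}$ and a suitable convex quadratic forget set, the following holds. After $T\ge1$ steps of TrimGrad from $0$ with step size $1/L$, and any number of gradient steps on $\mathcal L$, the vector $\sigma$ can be read off the model. For large $T$, the model is at distance at least $\sqrt\rho\,D/4$ from the one obtained without the forget set.*

In particular, a single deleted sample can leave $d/2$ bits behind.

## 3. Robust Training with CrossExam

In this section the retained losses are convex. Our target is $\theta^\dagger=\arg\min_{\theta\in M}\|\theta\|$.

For intuition, let $d_j(\theta)$ be the distance from $\theta$ to $\arg\min\ell_j$, and consider the leverage $\sup_\theta d_j(\theta)^2/\sum_id_i(\theta)^2$ of sample $j$ (Langberg and Schulman, 2010). Strong growth keeps the leverage of retained samples at most $P/m$. If the forget samples exclude a point of $M$, one of them has leverage at least $1/f>P/m$. For linear regression this yields a simple filter. For general convex losses, computing leverage is a non-convex problem, and we replace it by a random walk. As in robust filtering (Diakonikolas et al., 2019), we alternate between optimizing and discarding samples.

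Fix a center $x$ and a radius $r\ge\operatorname{dist}(x,M)$. We use three routines, whose parameters $w,G,T,K,N$ are set in Appendix A.1.

**Cuts.** Given $y\in B(x,r)$ and a sample $j$, compute an approximate proximal point $\hat p$ of $\ell_j$ at $y$. The *cut* authored by $j$ is the affine function
$$\phi_j(\theta)=\frac{\langle\nabla\ell_j(\hat p),\theta-\hat p\rangle}{\|\nabla\ell_j(\hat p)\|},$$
or $0$ if this gradient vanishes. Retained samples author cuts that are non-positive on $M$. Forget samples need not.

**Polls.** To poll at $y$, collect the cuts of all active samples. Set $s_j=\phi_j(y)$ if $0<\phi_j(y)\le2r$, and $s_j=0$ otherwise. Return the affine function and the distribution
$$h=w\sum_j\frac{s_j}{\|s\|}\,\phi_j,\qquad \pi_j=\frac{s_j^2}{\|s\|^2}.$$
If $s=0$, then $h=0$ and $\pi$ is concentrated on the zero cut.

**Descents.** For a convex 1-Lipschitz $\psi$, Descend$(\psi)$ starts at $y_1=x$. For $t=1,\dots,T$, it polls at $y_t$ to get $(h_t,\pi_t)$. It then takes a subgradient step on $\psi+h_t$, with step size $r/(G\sqrt T)$, and projects onto $B(x,r)$. To *draw a cut* from the run, pick $t$ uniformly and pick a cut of poll $t$ according to $\pi_t$.

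> **Algorithm 1: CrossExam**
>
> **Input:** center $x$, radius $r\ge\operatorname{dist}(x,M)$, precision $\alpha\in(0,1]$, failure probability $\delta$. If $r=0$, return $x$. All samples start active.
>
> 1. Run Descend$(\frac12\|\cdot-x\|)$. Call this the root run, and let $\bar y$ be its average iterate.
> 2. Repeat $N$ times: draw a cut $\phi^0$ from the root run, and for $i=0,\dots,K-1$:
>    - Run Descend$(-\phi^i)$.
>    - If $\phi^i(y_t)>h_t(y_t)$ for some $t$, then $\phi^i$ is *refuted*. Deactivate its author and go to step 1.
>    - Otherwise, draw $\phi^{i+1}$ from this run.
> 3. Return $\bar y$.

Step 2 pushes the model across a cut. If the cut is not refuted, other cuts have pushed back. When the first cut wrongly excludes a point of $M$, some of those must exclude it too. Only $f$ samples can author such cuts, which forces their error to be larger, in mean square, by a fixed factor. Errors are bounded, so this growth must end in a refutation with noticeable probability.

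**From low to high precision.** The cost of CrossExam is polynomial in $1/\alpha$. We therefore use it only to estimate $\operatorname{dist}(x,M)$ with small *relative* error. We then minimize the exact penalty $\|x\|+2\operatorname{dist}(x,M)$ by an ellipsoid method with finite differences (Lemma 4). The estimation error shrinks with the optimality gap, so convergence is linear.

## 4. Theoretical Analysis

We begin with the main result. All proofs are in Appendix A.2.

**Theorem 1.** *Let Assumption 1 hold, let the retained losses be convex, and let $\rho<1$. For all $\Delta\in(0,D]$ and $\delta\in(0,1)$, there is a trainer such that, for every forget set,*
$$\Pr\big[\|\mathcal A(\mathcal S)-\theta^\dagger\|\le\Delta\big]\ge1-\delta .$$
*It runs in time $\operatorname{poly}\big(n,d,\kappa,\frac1{1-\rho},\log\frac D\Delta,\log\frac1\delta\big)$. The same guarantee can also be met with $\operatorname{poly}\big(n,\kappa,\frac1{1-\rho},\frac D\Delta,\log\frac1\delta\big)$ queries, independently of $d$.*

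Thus selecting the right minimizer tolerates exactly as many forget samples as finding any minimizer. The proof does not use that the forget gradients come from fixed functions, so it also covers Byzantine workers that answer adaptively.

**Corollary 1.** *In the setting of Theorem 1, for all $\varepsilon\in(0,\mathcal L_0)$ and $\beta\in(0,1)$, there is an $\varepsilon$-accurate trainer with leakage at most $\beta$ and influence at most $3\beta D$. It runs in time $\operatorname{poly}\big(n,d,\kappa,\frac1{1-\rho},\log\frac{\mathcal L_0}\varepsilon,\log\frac1\beta\big)$.*

For fixed $P$, a constant fraction of the data can therefore be deleted with no update. That fraction does not depend on the dimension, the accuracy or the strength of the certificate.

Without convexity, the training set still determines $M$ (Lemma 1). A trainer with unlimited queries can return the lexicographically first point of minimum norm in $M$, and has zero influence. Efficient trainers cannot come close.

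**Theorem 2.** *Consider all retain sets that satisfy Assumption 1, and let $0<\varepsilon\le\mathcal L_0/9$. There are absolute constants $c,C>0$ such that the following hold.*

*(a) If $P\ge2$, $\kappa\ge4096$ and $\rho<1$, every $\varepsilon$-accurate trainer making at most $\frac1{64}e^{(d-1)/1152}$ queries has influence at least $c\rho D$ and leakage at least $c\rho$.*

*(b) If $\rho\le10^{-6}$, some $\varepsilon$-accurate polynomial-time trainer makes $O(n\kappa\log\frac{\mathcal L_0}\varepsilon)$ queries, and has influence at most $C\kappa\rho D$ and leakage at most $C\kappa\rho\log\frac{\mathcal L_0}\varepsilon$.*

The trainer in (b) has the query complexity of TrimGrad, with influence linear in $\rho$ in place of $\sqrt\rho$. By (a), this dependence is optimal.

## 5. Conclusion

The PL inequality is a full substitute for convexity when robust training only has to fit the retain set. It is no substitute when training must also forget. With convex losses the forget set's influence can be removed in polynomial time, up to the breakdown point, whereas PL losses require exponentially many queries. Our results are theoretical and limited to interpolation, and the polynomial in Theorem 1 has high degree. A practical version of CrossExam, and the right dependence on $\kappa$ in Theorem 2, remain open.

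# A. Parameters and Proofs

## A.1. Parameters and standard facts

Smoothness and the PL inequality imply that $M$ is non-empty and that $\mathcal L-\mathcal L_\star\ge\frac\mu2\operatorname{dist}(\cdot,M)^2$ (Karimi et al., 2016). Hence $\operatorname{dist}(0,M)\le D$ and
$$\mu\operatorname{dist}(\theta,M)\le\|\nabla\mathcal L(\theta)\|\le L\operatorname{dist}(\theta,M).\tag{1}$$
By strong growth, every retained gradient vanishes on $M$. Set
$$\xi=\frac{1-\rho}{12},\quad\lambda=\xi^2\mu,\quad w=(1+\xi)^3\sqrt{P/m},\quad q=e^{-3\xi},\quad G=1+w\sqrt n .$$
Since $\rho\le e^{-12\xi}$, we have
$$w\sqrt f=(1+\xi)^3\sqrt\rho\le q<1.\tag{2}$$
The point $\hat p$ in a cut is obtained by $J=\lceil(1+\frac{mL}\lambda)\log\frac{6mL}{\xi\lambda}\rceil$ gradient steps on $\ell_j+\frac\lambda2\|\cdot-y\|^2$, started at $y$, with step size $1/(mL+\lambda)$. Finally,
$$\tau=\frac{(1-q)\alpha r}{16},\quad T=\Big\lceil\frac{G^2r^2}{\tau^2}\Big\rceil,\quad K=\Big\lceil\frac{\log(64/\alpha)}{3\xi}\Big\rceil,\quad N=\Big\lceil\frac{1024\log\frac{f+1}\delta}{(1-q^2)\alpha^2}\Big\rceil .$$

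## A.2. Proofs

### Proof of Proposition 1

For $k\le d/2$, use the orthonormal coordinates $u_k=(\theta_{2k-1}+\theta_{2k})/\sqrt2$ and $v_k=(\theta_{2k-1}-\theta_{2k})/\sqrt2$. Put $y=D\sqrt{2/d}$, $a=\sqrt{(P-1)m/f}$ and $Z=1+af/m$.

The retained losses are $\frac{\mu s_j}2\sum_k(u_k-y)^2$, where $s_j=(1+a)/Z$ for $f$ samples and $s_j=1/Z$ for the rest. The $s_j$ have mean $1$ and variance at most $a^2f/m=P-1$, so Assumption 1 holds. Note that $m>2f$. The forget set consists of $f$ copies of $\frac\mu2\sum_k(v_k-\sigma_kY)^2$, with $Y$ large.

Suppose that $0\le u_k\le y$ and $|v_k|\le y$. If $\sigma_k=1$, the negative forget gradients are the $f$ largest values in coordinate $2k-1$ and the $f$ smallest in coordinate $2k$. The trimmed means of the negative gradients are thus $A\mu(y-u_k)/\sqrt2$ and $B\mu(y-u_k)/\sqrt2$, where
$$A=\frac{1+\omega}Z,\qquad B=\frac1Z,\qquad\omega=\frac{af}{m-f}\ge\sqrt{\rho/2}.$$
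If $\sigma_k=-1$, the two coordinates are exchanged. Since $0<(A+B)/2\le1$, induction shows that $u_k$ increases to $y$ and that
$$v_k=\sigma_k\frac{\omega}{2+\omega}\,u_k,\qquad\text{where }\frac\omega{2+\omega}>\frac{\sqrt\rho}4 .$$
Gradient steps on $\mathcal L$ leave $v$ unchanged, so $\sigma_k=\operatorname{sign}v_k$. Without the forget set, $v=0$ by symmetry. ∎

### Proof of Theorem 1

The first lemma does not need convexity. It is a quantitative form of the redundancy property of Gupta and Vaidya (2020).

**Lemma 1.** *Let $\rho<1$, and let $E(\theta)$ be the $(f+1)$-th largest of the norms $\|\nabla\ell_j(\theta)\|$, $j\in\mathcal S$. Then*
$$(1-\sqrt\rho)\,\mu\operatorname{dist}(\theta,M)\le E(\theta)\le\sqrt{mP}\,L\operatorname{dist}(\theta,M).$$
*In particular, $M=\{E=0\}$.*

*Proof.* One of the $f+1$ largest norms belongs to a retained sample, so $E\le\sqrt{mP}\|\nabla\mathcal L\|$. At most $f$ retained norms exceed $E$, so Cauchy–Schwarz gives $m\|\nabla\mathcal L\|\le mE+\sqrt{fmP}\|\nabla\mathcal L\|$. Now apply (1). ∎

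For the rest of this proof, the retained losses are convex and $\rho<1$.

**Lemma 2.** *The cuts of the retained samples at any point $y$ are non-positive on $M$, and*
$$\operatorname{dist}(y,M)\le w\Big(\sum_{j\in\mathcal S_r}\phi_j(y)_+^2\Big)^{1/2}.$$

*Proof.* The first claim holds because $\nabla\ell_j$ is monotone and vanishes on $M$.

Let $p_j$ minimize $\ell_j+\frac\lambda2\|\cdot-y\|^2$. Put $u_j=y-p_j=\nabla\ell_j(p_j)/\lambda$ and $U^2=\frac1m\sum_{j\in\mathcal S_r}\|u_j\|^2$. Let $z$ minimize $\mathcal L+\frac{\xi\mu}2\|\cdot-y\|^2$, and put $c=y-z$, so that $\nabla\mathcal L(z)=\xi\mu c$. By (1), $\operatorname{dist}(y,M)\le(1+\xi)\|c\|$.

Monotonicity of $\nabla\ell_j$ between $z$ and $p_j$ gives $\langle\nabla\ell_j(z)-\lambda u_j,\,u_j-c\rangle\ge0$. We average over $j$, drop the term $-\lambda U^2$, and use Cauchy–Schwarz and strong growth at $z$:
$$\xi\mu\|c\|^2\le\sqrt P\,\xi\mu\|c\|U+\lambda\|c\|U .$$
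Thus $\|c\|\le(\sqrt P+\xi)U$, and $\operatorname{dist}(y,M)\le(1+\xi)^2\sqrt P\,U$.

It remains to show that $\phi_j(y)\ge\|u_j\|/(1+\xi)$. The Bregman divergence of $\ell_j$ is non-negative and at most $m$ times that of $\mathcal L$, so $\nabla\ell_j$ is $mL$-Lipschitz. Each of the $J$ steps therefore contracts the distance to $p_j$ by the factor $1-\lambda/(mL+\lambda)$. This gives $\|\hat p-p_j\|\le\frac{\xi\lambda}{6mL}\|u_j\|$, and hence $\nabla\ell_j(\hat p)/\lambda=u_j+e$ with $\|e\|\le\frac\xi6\|u_j\|$. Consequently,
$$\phi_j(y)\ge\|u_j\|-2\|e\|-\|\hat p-p_j\|\ge(1-\xi/2)\|u_j\|\ge\frac{\|u_j\|}{1+\xi}.\qquad∎$$

**Lemma 3.** *CrossExam never deactivates a retained sample, and makes at most $(f+1)(1+NK)Tn(J+1)$ queries. With probability at least $1-\delta$,*
$$\|\bar y-x\|+2\operatorname{dist}(\bar y,M)\le\operatorname{dist}(x,M)+\alpha r.\tag{3}$$
*In that case, $\big|\|\bar y-x\|-\operatorname{dist}(x,M)\big|\le\alpha r$.*

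*Proof.* Let $v\in B(x,r)$ be the projection of $x$ onto $M$.

*Soundness.* A retained cut is 1-Lipschitz and non-positive on $M$. It is therefore at most $\operatorname{dist}(\cdot,M)$, which is at most $2r$ on $B(x,r)$. While all retained samples are active, they have $s_j=\phi_j(y_t)_+$ in every poll, and Lemma 2 gives
$$h_t(y_t)=w\|s\|\ge\operatorname{dist}(y_t,M).\tag{4}$$
So a retained cut is never refuted. Step 1 is then executed at most $f+1$ times, which gives the query bound.

*One run.* Write $\bar h=\frac1T\sum_th_t$. Each function $\psi+h_t$ is convex and $G$-Lipschitz. Projected online gradient descent has regret at most $Gr\sqrt T$ against $v$, for any sequence of such functions (Zinkevich, 2003). Hence
$$\frac1T\sum_t\big(\psi(y_t)+h_t(y_t)\big)\le\psi(v)+\bar h(v)+\tau.\tag{5}$$
In any poll, only forget samples can have $\phi_j(v)>0$. By Cauchy–Schwarz and (2),
$$h(v)\le w\sum_{j\in\mathcal S_f}\sqrt{\pi_j}\,\phi_j(v)_+\le q\Big(\sum_j\pi_j\,\phi_j(v)_+^2\Big)^{1/2}.$$
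By Jensen's inequality, a cut $\phi$ drawn from the run satisfies
$$\bar h(v)\le q\,\big(\mathbb E[\phi(v)_+^2\mid\text{the run}]\big)^{1/2}.\tag{6}$$
It also satisfies $\phi(v)\le4r$, because $s_j\le2r$ and $\|y_t-v\|\le2r$.

*Amplification.* If the root run has $\bar h(v)\le\alpha r/4$, then (4), (5) and convexity give (3). Suppose instead that $\bar h(v)>\alpha r/4$. Consider one repetition of step 2, conditionally on everything before it. Let $X_i=\phi^i(v)_+$ if $\phi^i$ is drawn, and $X_i=0$ otherwise. Let $p_i$ be the probability that $\phi^i$ is drawn and refuted, and put $p=\sum_{i<K}p_i$.

If $\phi^i$ is not refuted, the left side of (5) for $\psi=-\phi^i$ is non-negative. By (6), we then have $X_i\le\tau+q\,(\mathbb E[X_{i+1}^2\mid\text{the past}])^{1/2}$, where the past includes that run. If $\phi^i$ is refuted, we use $X_i\le4r$. The triangle inequality in $L^2$ gives
$$\|X_i\|_2\le4r\sqrt{p_i}+\tau+q\|X_{i+1}\|_2 .$$
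By (6) for the root run, $\|X_0\|_2>\alpha r/4$. Unrolling the recursion and using Cauchy–Schwarz,
$$\frac{\alpha r}4<4r\sqrt{\frac p{1-q^2}}+\frac\tau{1-q}+4rq^K\le4r\sqrt{\frac p{1-q^2}}+\frac{\alpha r}8 .$$
Thus $p\ge(1-q^2)\alpha^2/1024$, and all $N$ repetitions end without a refutation with probability at most $\delta/(f+1)$. A union bound over the root runs proves (3).

Finally, $\operatorname{dist}(x,M)\le\|\bar y-x\|+\operatorname{dist}(\bar y,M)$. Together with (3), this gives $\operatorname{dist}(\bar y,M)\le\alpha r$, and then the last claim. ∎

The next lemma turns relative estimates into linear convergence. Cutting planes from function values go back to Nemirovski and Yudin (1983), and finite differences at a random point are used by Lee et al. (2018). We prove the relative-error version that we need.

**Lemma 4.** *Let $\Psi\colon\mathbb R^d\to\mathbb R$ be convex and 3-Lipschitz, with a minimizer $v\in B(0,D)$. Put $\Gamma=\Psi-\Psi(v)$ and let $\gamma\in(0,D]$. There is $\eta\le1/3$, with $1/\eta=\operatorname{poly}(d,\log\frac D\gamma)$, for which the following holds. Given an oracle $\hat\Psi$ with $|\hat\Psi-\Psi|\le\eta\Gamma$, one can find $x$ with $\Gamma(x)\le2\gamma$, with probability at least $1-\delta$, in $\operatorname{poly}(d,\log\frac D\gamma,\log\frac1\delta)$ operations and oracle calls.*

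*Proof.* We use the shallow-cut ellipsoid update (Grötschel et al., 1988, Section 3.3). For a unit vector $u$, the set $\{z:\|z\|\le1,\ \langle u,z\rangle\le\frac1{2d}\}$ lies in an ellipsoid centered at $-\frac u{2(d+1)}$. Its semi-axis along $u$ is $1-\frac1{2(d+1)}$, and its other semi-axes are $(1+\frac3{4(d^2-1)})^{1/2}\le2$. Its volume is thus at most $e^{-1/(8(d+1))}$ times that of the unit ball.

Let $\chi(s)=\operatorname{arsinh}(s/\gamma)$, and set
$$I=\Big\lceil8d(d+1)\log\frac{6D}\gamma\Big\rceil+1,\qquad\Lambda=3\cdot2^{I+1}D,\qquad\omega=\frac1{200d^{3/2}},$$
$$H=\Big\lceil\frac{4dI\chi(\Lambda)}\omega\Big\rceil,\qquad\nu=\frac1{4Hd^{3/2}},\qquad\eta=\omega\nu .$$
Since $\chi(\Lambda)=O(I)$, the number $1/\eta$ is polynomial.

Start from $B(0,2D)$ and perform $I$ iterations. If the current ellipsoid is $c+A\,B(0,1)$, let $F(z)=\Psi(c+Az)$, which is $\Lambda$-Lipschitz. Draw $z$ uniformly from $\{\nu,2\nu,\dots,H\nu\}^d$, so that $\|z\|\le\frac1{4d}$. Using the oracle, compute $\hat g_i=(\hat F(z+\nu e_i)-\hat F(z))/\nu$. Apply the update with $u=\hat g/\|\hat g\|$, or with any $u$ if $\hat g=0$.

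Let $s_i^-\le s_i^+$ be the exact backward and forward difference quotients of $F$ at $z$. Along each grid line in direction $e_i$, the terms $\chi(s_i^+)-\chi(s_i^-)$ telescope. Their mean is therefore at most $2\chi(\Lambda)/H$. By Markov's inequality, with probability at least $1/2$,
$$\chi(s_i^+)-\chi(s_i^-)\le\omega\quad\text{for all }i\text{, in all }I\text{ iterations.}\tag{7}$$

Assume (7), and suppose that every queried point has $\Gamma>\gamma$. We show by induction that every ellipsoid contains $B(v,\gamma/3)$, on which $\Gamma\le\gamma$. Let $g$ be a subgradient of $F$ at $z$, and put $\Gamma_z=\Gamma(c+Az)$. Since $v$ lies in the current ellipsoid, $\gamma<\Gamma_z\le2\|g\|$. Since $s_i^-\le g_i\le s_i^+$, (7) and the mean value theorem for $\sinh$ give
$$0\le s_i^+-g_i\le\omega e^\omega\sqrt{\gamma^2+g_i^2}\le5\omega\|g\| .$$
The oracle error satisfies
$$|\hat g_i-s_i^+|\le\frac\eta\nu\big(2\Gamma_z+\nu|s_i^+|\big)\le6\omega\|g\| .$$
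Thus $\|\hat g-g\|\le11\omega\sqrt d\,\|g\|\le\frac{\|g\|}{16d}$, and $u$ is within $\frac1{8d}$ of $g/\|g\|$. Every $z'$ in the unit ball with $F(z')\le F(z)$ has $\langle g,z'-z\rangle\le0$, and so $\langle u,z'\rangle\le\frac1{4d}+\frac1{8d}$. This completes the induction.

After $I$ iterations, however, the ellipsoid has smaller volume than $B(v,\gamma/3)$. So under (7), some queried point has $\Gamma\le\gamma$. Repeat the whole procedure $\lceil\log_2\frac1\delta\rceil$ times, and return the queried point with the least oracle value. With probability at least $1-\delta$, it has $\Gamma\le\frac{1+\eta}{1-\eta}\gamma\le2\gamma$. ∎

*Proof of Theorem 1.* Let $\Psi(x)=\|x\|+2\operatorname{dist}(x,M)$ and $\Gamma=\Psi-\|\theta^\dagger\|$. If $y$ is the projection of $x$ onto $M$, then
$$\Gamma(x)\ge\big(\|y\|-\|\theta^\dagger\|\big)+\operatorname{dist}(x,M),$$
and both terms are non-negative. So $\theta^\dagger$ minimizes $\Psi$, and $\operatorname{dist}(\cdot,M)\le\Gamma$. Convexity of $M$ gives $\|y-\theta^\dagger\|^2\le\|y\|^2-\|\theta^\dagger\|^2$. Hence, whenever $\Gamma=\Gamma(x)\le D$,
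$$\|x-\theta^\dagger\|\le\Gamma+\sqrt{\Gamma(2D+\Gamma)}\le3\sqrt{D\Gamma}.\tag{8}$$

For the dimension-free bound, run CrossExam with $x=0$, $r=D$ and $\alpha=\Delta^2/(9D^2)$, and combine (3) with (8).

For the logarithmic bound, apply Lemma 4 with $\gamma=\Delta^2/(18D)$ and failure probability $\delta/2$. To answer an oracle call at $x$, put $r=E(x)/((1-\sqrt\rho)\mu)$. By Lemma 1,
$$\operatorname{dist}(x,M)\le r\le C_0\operatorname{dist}(x,M),\qquad C_0=\frac{\sqrt{mP}\,\kappa}{1-\sqrt\rho}.$$
Run CrossExam with $\alpha=\eta/(2C_0)$ and answer $\hat\Psi(x)=\|x\|+2\|\bar y-x\|$. By Lemma 3, the error is at most $\eta\operatorname{dist}(x,M)\le\eta\Gamma(x)$. We split the remaining failure probability $\delta/2$ evenly among the calls. All parameters are polynomial in the stated quantities, and (8) concludes the proof. ∎

### Proof of Corollary 1

We use randomized rounding, as in Impagliazzo et al. (2022). Define $s$ by $s\sqrt d=\min\{D,\sqrt{\varepsilon/L}\}$, and put $\beta'=\min\{\beta,\varepsilon/(4LD^2)\}$. Apply Theorem 1 with $\delta=\beta'/4$ and $\Delta=\beta's/(4\sqrt d)$. Project the result onto $B(0,D)$, and round it to the nearest point of $s(\mathbb Z^d+V)$, with $V$ uniform on $[0,1]^d$.

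Two points at distance at most $\Delta$ are rounded differently with probability at most $\sqrt d\,\Delta/s$. So for every forget set, including the empty one, the output equals the rounding of $\theta^\dagger$ with probability at least $1-\beta'/2$. The leakage is therefore at most $\beta'$. Outputs have norm at most $3D/2$, so the influence is at most $3\beta'D$. By smoothness, the expected excess loss is at most $\frac\varepsilon8+\frac{\beta'}2\cdot\frac L2(\frac52D)^2\le\varepsilon$. ∎

### Proof of Theorem 2(a)

By rescaling, assume $\mu=1/64$ and $\mathcal L_0=9/2$, so that $L\ge64$ and $D=24$. We build two losses whose set of minimizers is the same union of two balls. Each loss hides one of the balls from the trainer.

*The losses.* Let $\|a\|=\|b\|=4$ and $\|a-b\|=1$. In this proof, $p$ and $q$ denote the distances from $\theta$ to $B(a,1)$ and $B(b,1)$, and $r=\min\{p,q\}$. Let $\ell_a=p^2/2$. For $p>0$, define
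$$t=\min\{1,2q/p\},\qquad R=p\,(2t-t^2),\qquad\ell_{a,b}=R^2/2,$$
and put $R=0$ when $p=0$. Define $\ell_b$ and $\ell_{b,a}$ symmetrically. We have $r\le R\le\min\{p,4q\}\le4r$, so $\ell_{a,b}$ and $\ell_{b,a}$ vanish exactly on $B(a,1)\cup B(b,1)$. All four losses equal $9/2$ at the origin.

Outside the two balls,
$$\nabla R=t^2\,\nabla p+4(1-t)\,\nabla q .$$
The coefficients are non-negative and sum to $(2-t)^2\in[1,4]$. The unit vectors $\nabla p$ and $\nabla q$ form an angle of at most $60^\circ$, since $ab$ is the shortest side of the triangle $\theta ab$. Therefore $\ell_{a,b}$, $\ell_{b,a}$ and all their convex combinations $\ell$ satisfy
$$\ell\le8r^2,\qquad\langle\nabla\ell,\nabla p\rangle\ge r/2,\qquad\|\nabla\ell\|\le16r .\tag{9}$$
In particular, they are $\frac1{64}$-PL.

They are also smooth. Outside the balls, $\nabla\ell_{a,b}=R\nabla R$ is locally Lipschitz, and almost everywhere
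$$\nabla^2\ell_{a,b}=\nabla R\,\nabla R^\top+R\big[(2t\nabla p-4\nabla q)\nabla t^\top+t^2\nabla^2p+4(1-t)\nabla^2q\big].$$
Since $\|\nabla t\|\le3/p$, $\|\nabla^2p\|\le1/p$ and $\|\nabla^2q\|\le1/q$, this matrix has norm at most $16+18+1+16=51$. By (9), the gradient extends continuously by zero on the balls. It is thus 51-Lipschitz on $\mathbb R^d$.

*A path of retain sets.* Let $k=\lceil2m/P\rceil\le m$. For a loss $\ell$, let $\mathcal S[\ell]$ consist of $k$ copies of $\frac mk\ell$ and $m-k$ zero losses. The sets $\mathcal S[\ell_a]$ and $\mathcal S[\ell_b]$ are admissible. For $0\le i\le32$, put $\ell^{(i)}=(1-\frac i{32})\ell_{a,b}+\frac i{32}\ell_{b,a}$. Move from $\mathcal S[\ell^{(i)}]$ to $\mathcal S[\ell^{(i+1)}]$ by replacing at most $f$ samples at a time.

By (9), the gradients of $\ell^{(i)}$ and $\ell^{(i+1)}$ differ by at most $r$. Any mixture of the two thus has variance at most $r^2/4$, which is at most the squared norm of its mean. So every set on the path satisfies strong growth with constant $2m/k\le P$, and is admissible.

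The path has $32\lceil k/f\rceil\le128/\rho$ steps. Two consecutive sets are retain sets of a common training set. By the triangle inequality,
$$W_1\big(\mathcal A(\mathcal S[\ell_{a,b}]),\,\mathcal A(\mathcal S[\ell_{b,a}])\big)\le\frac{256}\rho\cdot\text{influence},\tag{10}$$
and likewise for total variation and leakage.

*Hiding a ball.* Draw $(a,b)$ from the rotation-invariant law on such pairs, which is exchangeable. Given $a$, we have $b=\frac{31}{32}a+b^\perp$, with $b^\perp$ uniform on a sphere of radius less than $1$ in $a^\perp$.

The losses $\ell_{a,b}$ and $\ell_a$ differ only where $p>2q$. Since $p\le q+1$, such points lie in the closed set
$$Z=\{\theta:\|\theta-a\|\le3,\ \langle\theta,b-a\rangle\ge0\}.$$
If $\theta\in Z$, then $\langle\theta,b^\perp\rangle\ge\langle\theta,a\rangle/32\ge1/8$, while the component of $\theta$ in $a^\perp$ has norm at most $3$. A cap $\{\langle\cdot,e\rangle\ge s\}$ of the unit sphere of $\mathbb R^{d-1}$ has measure at most $e^{-(d-1)s^2/2}$ (Ball, 1997, Lemma 2.2). Taking $s=1/24$, a fixed $\theta$ lies in $Z$ with probability at most $e^{-(d-1)/1152}$.

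Given $a$, the queries of $\mathcal A$ on $\mathcal S[\ell_a]$ are independent of $b$. With the same random choices, its runs on $\mathcal S[\ell_a]$ and $\mathcal S[\ell_{a,b}]$ therefore coincide with probability at least $63/64$.

*Conclusion.* Let $\Pi$ be the projection onto $B(0,4)$, and put $\varphi(\theta)=\langle\Pi\theta,a-b\rangle$. This function is 1-Lipschitz, and $|\varphi|\le4$. Let $\theta_a=\mathcal A(\mathcal S[\ell_a])$. Accuracy gives $\mathbb E\,p(\theta_a)^2\le1$, so $\mathbb E\|\Pi\theta_a-a\|\le2$. Hence
$$\mathbb E\,\varphi(\theta_a)=\tfrac1{32}\,\mathbb E\langle\Pi\theta_a,a\rangle\ge\tfrac{16-8}{32}=\tfrac14 .$$
It follows that $\mathbb E\,\varphi(\mathcal A(\mathcal S[\ell_{a,b}]))\ge1/8$. By symmetry, $\mathbb E\,\varphi(\mathcal A(\mathcal S[\ell_{b,a}]))\le-1/8$. For some pair $(a,b)$, the two laws are thus at Wasserstein distance at least $1/4$ and total variation distance at least $1/32$. By (10), the influence is at least $\rho D/24576$ and the leakage is at least $\rho/8192$. ∎

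### Proof of Theorem 2(b)

We combine stability by subsampling (Ullah et al., 2021) with a majority filter in the style of Tsfadia et al. (2022). Fix the current point and write $g$ for $\nabla\mathcal L$ there. Call a vector *good* if it is within $\|g\|/20$ of $g$.

*The trimmed mean is good.* Let $z$ be the coordinate-wise mean of the sample gradients after removing the $f$ largest and $f$ smallest values. We bound its error as in Allouah et al. (2023a). Each coordinate of $z$ lies between two averages of retained values, each of which omits at most $2f$ of them. The squared deviation of such an average from the retained mean is at most $\frac{2f}{m-2f}$ times the retained variance. Summing over coordinates gives $\|z-g\|^2\le4\rho\|g\|^2$.

*The step.* Draw $n$ independent batches of $b=\lceil6400P\rceil$ samples with replacement, with mean gradients $y_1,\dots,y_n$. Let $s_k$ be the fraction of indices $l$ with $\|y_l-y_k\|\le\|y_l\|/9$. Select $y=y_k$ with probability proportional to $(s_k-\frac12)_+$. If all these weights vanish, or if $\|y-z\|>\|z\|/3$, use $y=z$ instead. Move by $-y/L$. The trainer starts at $0$ and makes $\lceil\frac43\kappa\log\frac{\mathcal L_0}\varepsilon\rceil$ such steps, each using at most $n$ queries.

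*Accuracy.* In all cases $\|y-g\|\le\|g\|/2$. Let $e_t=\mathcal L(\theta_t)-\mathcal L_\star$. Smoothness gives $e_t-e_{t+1}\ge\frac3{8L}\|g\|^2$. By the PL inequality,
$$e_t\le\Big(1-\frac3{4\kappa}\Big)^t\mathcal L_0,\qquad\sqrt{e_t}-\sqrt{e_{t+1}}\ge\frac{\sqrt{2\mu}}8\|\theta_{t+1}-\theta_t\| .$$
So the trainer is $\varepsilon$-accurate, and its output is always within $4D(1-\frac3{4\kappa})^{t/2}$ of $\theta_t$.

*Stability of one step.* At a common point, couple the batches drawn from $\mathcal S$ and from $\mathcal S_r$ so that each pair differs with probability at most $bf/m\le1/16$. By Chebyshev's inequality, a batch from $\mathcal S_r$ fails to be good with probability at most $400P/b\le1/16$. By Chebyshev's inequality again, at least $3/4$ of the batches are good in both runs, except with probability $16/n\le16\rho$.

On this event, every good batch has $s_k\ge3/4$. Every batch with $s_k>1/2$ is within $\|y_l\|/9$ of a good $y_l$, hence within $\|g\|/6$ of $g$, and so passes the test against $z$. In each run, $y$ is therefore drawn from the normalization of the measure $\frac1n\sum_k(s_k-\frac12)_+\delta_{y_k}$, whose mass is at least $3/16$.

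If a fraction $\zeta$ of the batches differ, these two measures differ by at most $2\zeta$ in $\ell_1$ norm. Their normalizations are then within $32\zeta/3$ in total variation. Since $\mathbb E\zeta\le bf/m$, the two laws of the step are within $C'\rho$ in total variation, for an absolute constant $C'$.

*Conclusion.* Couple the two runs maximally until they first disagree. This happens at any given step with probability at most $C'\rho$, which proves the leakage bound. The influence is at most
$$\sum_{t\ge0}C'\rho\cdot8D\Big(1-\frac3{4\kappa}\Big)^{t/2}\le\frac{64}3\,C'\kappa\rho D.\qquad∎$$
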